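# Sum–max sketches: estimation of $\ell_\alpha$-norms, dominance norms and point queries for signals built from sums and maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\{1,\ldots,N\}\to[0,\infty)$ be built from non-negative signals by pointwise sums and pointwise maxima, with every intermediate result kept only as a small summary. Sum-stable sketches support the sums and max-stable sketches support the maxima. We ask what it costs to support both.

The answer changes at $\alpha=1$. Linear sketches, merged by coordinatewise sums and maxima, estimate $\|F\|_\alpha$ within a factor $1+\epsilon$ using $O(\epsilon^{-2})$ counters if $\alpha<1$, $O(\epsilon^{-2}\ln N)$ if $\alpha=1$, and $O(\epsilon^{-\max\{1,2/\alpha\}}N^{1-1/\alpha})$ if $\alpha>1$. All three bounds are optimal for such sketches. Our main result is that for $\alpha>1$ *every* randomized summary that can be merged under both operations needs $\Omega(\min\{N,N^{1-1/\alpha}/\epsilon\})$ bits. Thus the Euclidean norm, which needs only $O(\epsilon^{-2})$ counters under either operation alone, costs $\sqrt N/\epsilon$ under both, up to the word size. The same lower bound holds for point queries, where the Count–Min sketch attains it.

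## 1. Introduction and motivation

Write $[N]=\{1,\ldots,N\}$, and let $\|f\|_\alpha=(\sum_i f(i)^\alpha)^{1/\alpha}$ for a signal $f:[N]\to[0,\infty)$. Two families of sketches estimate this norm.

The sum-stable sketches of Indyk (2000), which extend those of Alon, Matias and Szegedy (1996), are linear. The sketch of $f+g$ is therefore determined by the sketches of $f$ and $g$. They use $O(\epsilon^{-2})$ counters for $\alpha\le2$. For $\alpha>2$, supporting sums costs $N^{1-2/\alpha+o(1)}$; see Saks and Sun (2002), Bar-Yossef et al. (2004) and Indyk and Woodruff (2005).

The max-stable sketches of Stoev and Taqqu (2010) consist of independent copies of
$$E(f)=\max_i f(i)Z(i),\qquad \mathbb P\{Z(i)\le z\}=\exp\{-z^{-\alpha}\},\quad z>0, \tag{1}$$
with independent $\alpha$-Fréchet variables $Z(i)$. They use $O(\epsilon^{-2})$ counters for every $\alpha$. Since $E(f\vee g)=E(f)\vee E(g)$, they give the dominance norms of Cormode and Muthukrishnan (2003). As Stoev and Taqqu point out, they cannot be updated additively.

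*Can one small summary support both operations?* The need arises once totals and peaks are nested. A router may add up traffic by address and record daily peaks, while a region adds up the peaks of its routers and reports its worst day.

To state the question precisely, define an **expression** $\Phi$ to be a finite binary tree with signals at its leaves and $+$ or $\vee$ at each inner node. We denote its value by $F$. Long sums and maxima are bracketed from left to right.

An **$s$-bit sum–max summary**, $s\ge1$, consists of a public random seed $\omega$ and four rules:

- one assigns a state in $\{0,1\}^s$ to a signal;
- two combine a pair of states into one, for $+$ and for $\vee$ respectively;
- one produces an answer from the state at the root.

The rules may use $\omega$ and fresh private coins, and their running time is unrestricted. The state may depend on the whole of $\Phi$, not only on $F$. This is the mergeable-summary model of Agarwal et al. (2012), with two merge operations. An estimate $\widehat L$ is **$\epsilon$-accurate** if $\|F\|_\alpha\le\widehat L\le(1+\epsilon)\|F\|_\alpha$.

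The simplest candidate is a linear sketch merged coordinatewise. For $w\in\mathbb R^N$, let $S_w(\Phi)$ be the number obtained by replacing each leaf $f$ by $\langle w,f\rangle$ and evaluating the tree. A **linear sum–max sketch** of size $K$ is $(S_{w_j}(\Phi))_{j\le K}$, for random vectors $w_j$ known to the estimator. We show that its optimal size is of order
$$
\kappa_\alpha(N,\epsilon)=\begin{cases}
\epsilon^{-2}, & 0<\alpha<1,\\
\epsilon^{-2}\ln N, & \alpha=1,\\
\epsilon^{-2/\alpha}N^{1-1/\alpha}, & 1<\alpha\le2,\\
\epsilon^{-1}N^{1-1/\alpha}, & \alpha\ge2
\end{cases}
$$
(Theorems 1 and 2). We then show that for $\alpha>1$ no summary of any kind improves the power of $N$ (Theorem 3). The only polynomial lower bound previously available, to our knowledge, is the one inherited from sums. It has exponent $1-2/\alpha$ and says nothing for $\alpha\le2$.

Our upper bounds build on known ideas. The counters are those of the Count–Min sketch of Cormode and Muthukrishnan (2005a). Hashing after random subsampling or scaling was used for sums of norms by Andoni, Do Ba, Indyk and Woodruff (2009) and by Andoni, Krauthgamer and Onak (2011). Andoni (2017) used it with max-stable scaling. We remove bias by the multilevel method of Giles (2008), and Woodruff, Xie and Zhou (2026) apply a similar telescoping to Andoni's estimator for ordinary streams. What is new in Theorems 1 and 2 is the exact order, in both $N$ and $\epsilon$, for arbitrary expressions.

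Some related problems also involve both operations. The SumMax sketch of Cohen and Geri (2019) samples from a single sum of maxima whose terms carry labels. Cormode and Muthukrishnan (2005b) study degree moments of multigraph streams. Jayram and Woodruff (2009) prove lower bounds with exponent $1-1/\alpha$ for cascaded norms in streams with deletions. That result does not give Theorem 3, since expressions allow no cancellation. Indeed, an expression with $R$ leaves is within a factor $R$ of the sum of its leaves. For $\alpha\le2$, hardness at large approximation factors must therefore come from many merges.

Throughout, $N\ge2$, the vectors $e_i$ are the unit signals, and $c,C$ are positive constants depending only on $\alpha$. Public random bits are not charged.

## 2. Approximating $\ell_\alpha$-norms

The counter $S_w(\Phi)$ is not a function of $F$. It is, however, trapped between the max-linear and the linear measurement of $F$, however deep the expression is.

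**Lemma 1.** *For every expression and every $w\ge0$,*
$$\max_i w(i)F(i)\ \le\ S_w(\Phi)\ \le\ \sum_i w(i)F(i). \tag{2}$$

We use (2) to recover the max-stable sketch of $F$ approximately. Let $Z$ be as in (1), and let $g_1,g_2,g_3:[N]\to[B]$ be independent uniformly random maps. Put
$$\widehat E_B=\min_{t\le3}\ \max_{a\le B}\ S_{Z\cdot1\{g_t=a\}}(\Phi),\qquad \Lambda=\sum_{j=1}^N j^{-1/\alpha}. \tag{3}$$
Lemma 2 in the Appendix shows that $\widehat E_B$ approximates $E(F)$ with relative error $O(\Lambda/B)$ in mean square. Combining several values of $B$, and refining the method when $\alpha>1$, gives the following.

**Theorem 1.** *Let $\alpha>0$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. There is a linear sum–max sketch with non-negative weights and size*
$$K\le C\,\kappa_\alpha(N,\epsilon)\ln(1/\delta)$$
*which, for each expression, gives an $\epsilon$-accurate estimate with probability at least $1-\delta$.*

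All proofs are in the Appendix.

**Remarks.**

1. A stream that mixes the updates $f(i):=f(i)+a$ and $f(i):=f(i)\vee a$, with $a\ge0$, is an expression. So for $\alpha<1$ the two update models can be combined at the cost of a constant factor in the number of counters.

2. Suppose that the signals are integer-valued, $F\le N^{O(1)}$, $\epsilon\ge1/N$ and $\delta=1/4$. With probability $0.99$, all Fréchet weights used lie in $[N^{-C},N^C]$. Rounding them up to multiples of $N^{-2C}$ changes each counter by a factor of at most $1+N^{-C}$, since $S_w$ is monotone and homogeneous in $w$. This is negligible for our estimators. By (2), we obtain a summary of $O(\kappa_\alpha\ln N)$ bits.

## 3. Approximating dominance norms from linear sketches

If $\Phi=f_1\vee\cdots\vee f_R$, then $\|F\|_\alpha$ is a dominance norm and $S_w(\Phi)=\max_r\langle w,f_r\rangle$. Theorem 1 thus recovers dominance norms from coordinatewise maxima of *linear* sketches, each of which can be maintained in the cash register model. For $\alpha\le2$, this special case is already as hard for linear sum–max sketches as the general one.

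**Theorem 2.** *Let $\alpha>0$. There is $\epsilon_0>0$, depending only on $\alpha$, such that the following holds for $N^{-1/(3+\alpha)}\le\epsilon\le\epsilon_0$. Suppose that a linear sum–max sketch, with arbitrary real weights and any estimator, is $\epsilon$-accurate with probability at least $2/3$ on each expression $(f_1\vee\cdots\vee f_R)+g$. Then*
$$K\ge c\,\kappa_\alpha(N,\epsilon).$$
*For $\alpha\le2$, expressions without the term $g$ suffice.*

In particular, the factor $\ln N$ at $\alpha=1$ is necessary, although one counter gives $\|F\|_1$ exactly under sums alone. The proof adds up the costs of different scales; compare the lower bound for precision sampling in Andoni, Krauthgamer and Onak (2011).

## 4. Approximating norms with arbitrary summaries

A general summary can store samples, choose hash functions according to its data, and remember how it was merged. The next result shows that none of this improves the power of $N$.

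**Theorem 3.** *Let $\alpha>1$ and $\epsilon>0$. If an $s$-bit sum–max summary is $\epsilon$-accurate with probability at least $2/3$ on each expression, then*
$$s\ge c\min\{N,\ N^{1-1/\alpha}/\epsilon\}.$$
*It suffices to assume accuracy on expressions with integer values $O(N)$, at most $\exp\{(\ln N)^{O(1)}\}$ leaves, and $O(\ln\ln N)$ alternations between $+$ and $\vee$ on each branch.*

Here $\epsilon$ may be large. For example, approximating $\|F\|_2$ within a factor $N^{1/4}$ still takes $\Omega(N^{1/4})$ bits. The theorem follows from the fact that a spike of height about $N/s$ can be hidden from every $s$-bit summary.

**Proposition 1.** *Let $\alpha>1$. There are constants $H_0$ and $C_\alpha\ge1$ with the following property. Let $H\ge H_0$ and $s\ge1$ be integers with $sH\le e^{-67}N$. Then there exist a uniform index $x\in[N]$, an independent random signal $b$, and random expressions $\Phi^0,\Phi^1$ with values $F^0,F^1$, such that:*

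*(a) $\mathbb E\,b(i)^\alpha\le C_\alpha$ for all $i$.*

*(b) $F^0\le b+3(1+\ln H)^{12}e_x$, while $F^1\le b+2He_x$ and $F^1(x)\ge H$.*

*(c) For every $s$-bit summary, the root states $\sigma^0,\sigma^1$ satisfy*
$$d_{TV}\big((\omega,x,b,\sigma^0),(\omega,x,b,\sigma^1)\big)\le0.02 .$$

*(d) The signal $b$ and both expressions obey the bounds on values, leaves and alternations in Theorem 3.*

The idea is as follows. A maximum over a random set of many more than $s$ unit signals forgets most of its members. Adding $H$ such maxima, each containing $e_x$, creates a spike at $x$. This is not yet enough, because the summary may notice $x$ in a small fraction of the terms, and these observations accumulate.

Suppose, however, that $x$ is noticed in at most three of $M$ terms. The sum then looks like one in which $x$ *occurs* in only those three. We do not know which three, but we can take the maximum over many random guesses, and that does not increase the value. This gives an expression of height $3$ at $x$ that resembles one of height $M$. We use these expressions in place of unit signals and iterate. An exponential moment controls the accumulated failures, so that no logarithmic factor is lost.

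**Remarks.**

1. For $\alpha\ge2$ and $N^{-1/\alpha}\le\epsilon\le1$, Theorems 1 and 3 agree in both $N$ and $\epsilon$, up to the $O(\ln N)$ bits of a counter. For $1<\alpha<2$ they agree in $N$. We do not know whether arbitrary summaries need the factor $\epsilon^{-2/\alpha}$ in that range, or the extra $\ln N$ at $\alpha=1$.

2. The proof uses that the same rules apply at every node, as is standard for mergeable summaries. We make no claim about protocols designed for one known tree, or about a single sequential stream.

## 5. Answering point queries

Given $i_0\in[N]$, a point query asks for $\widehat F(i_0)$ such that
$$\mathbb P\{|\widehat F(i_0)-F(i_0)|\le\epsilon\|F\|_\alpha\}\ge2/3. \tag{4}$$
Under maxima alone it suffices to keep the $\lceil\epsilon^{-\alpha}\rceil$ largest entries. Under sums alone, with $\alpha=2$, the sketch of Charikar, Chen and Farach-Colton (2002) uses $O(\epsilon^{-2})$ counters. Under both operations, Count–Min is optimal up to the word size.

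**Theorem 4.** *Let $\alpha>1$ and $0<\epsilon\le1/10$.*

*(i) A linear sum–max sketch of size $\min\{N,\lceil3N^{1-1/\alpha}/\epsilon\rceil\}$, with weights in $\{0,1\}$, achieves (4).*

*(ii) Every sum–max summary that achieves (4) for all expressions and all $i_0$ has $s\ge c\min\{N,N^{1-1/\alpha}/\epsilon\}$.*

## Appendix

### Background

For the variables in (1), $E(F)\stackrel d=\|F\|_\alpha Z(1)$, and $\ln Z(1)$ has finite variance.

Let $X=\sum X_i$, with independent non-negative terms and $\mathbb EX\le\mu$. The inequality of Rosenthal (1970) states that, for $p\ge1$,
$$\mathbb EX^p\le C_p\Big(\mu^p+\sum_i\mathbb EX_i^p\Big). \tag{5}$$
If all $X_i\le y$, the Chernoff bounds are
$$\mathbb Ee^{X/y}\le e^{2\mu/y},\qquad \mathbb P\{X\ge v\}\le(e\mu/v)^{v/y}\quad(v\ge\mu). \tag{6}$$
By Theorem 4 of Hoeffding (1963), the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

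For measures on a finite set, $|\nu|$ is the total mass and $\nu\wedge\nu'$ is the pointwise minimum. For probability measures, $d_{TV}(\mu,\mu')=|(\mu-\mu')_+|$. Pinsker's inequality states that $\mathrm{KL}\ge2d_{TV}^2$.

### Proofs for Sections 2 and 3

**Proof of Lemma 1.** The bounds hold at a leaf. The left side of (2) is subadditive in $F$ and commutes with $\vee$. The right side is additive and monotone in $F$. Hence both bounds pass from the children of a node to the node. □

**Proof of Theorem 1.** If $F=0$, all counters vanish and we output $0$. Assume $F\ne0$. It suffices to estimate $\ln\|F\|_\alpha$ within $\epsilon/4$ with probability $0.8$. One then takes the median of $O(\ln(1/\delta))$ repetitions, adds $\epsilon/4$ and exponentiates.

*Step 1: size $O(\Lambda/\epsilon^2)$ for every $\alpha$.* Let $B_l=2^l\lceil\Lambda\rceil$ and
$$Y_0=\ln\widehat E_{B_0},\qquad Y_l=\ln\widehat E_{B_l}-\ln\widehat E_{B_{l-1}}\quad(l\ge1),$$
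where the two terms of $Y_l$ use the same $Z$. By Lemma 2 and $\ln(1+z)\le z$, we have $\operatorname{Var}Y_l\le C4^{-l}$ and
$$\sum_{l=0}^L\mathbb EY_l=\ln\|F\|_\alpha+\mathbb E\ln Z(1)+O(2^{-L}).$$
Average $n_l=\lceil n2^{-3l/2}\rceil$ independent copies of each $Y_l$, add the averages, and subtract $\mathbb E\ln Z(1)$. The variance is at most $C/n$. The number of counters is at most $6\sum_l n_lB_l\le C\Lambda(n+2^L)$.

Take $n$ of order $\epsilon^{-2}$ and $2^L$ of order $\epsilon^{-1}$, with large constants. Chebyshev's inequality gives success probability $0.9$. Since $\Lambda$ has order $1$, $\ln N$ or $N^{1-1/\alpha}$ for $\alpha<1$, $\alpha=1$ or $\alpha>1$, this proves the theorem for $\alpha\le1$.

*Step 2: the sharper bound for $\alpha>1$.* Pad with zeros so that $N=2^J$, and put $\bar\alpha=\min\{\alpha,2\}$. Step 1, with $O(N^{1-1/\alpha})$ counters, estimates $\|F\|_\alpha$ within a factor $2$ with probability $0.9$. Condition on its success and divide the remaining counters by the estimate. We may then assume $1/2\le\|F\|_\alpha\le1$.

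Permute $[N]$ at random and split it dyadically, so that level $l$ has $2^l$ blocks. For a block $A$ of level $l$, put
$$\theta_l=16\cdot2^{-l}N^{1-1/\alpha},\qquad g(A)=S_{1_A}(\Phi)^\alpha\,1\{S_{1_A}(\Phi)>\theta_l\}.$$
If $A$ has halves $A',A''$, let $\Delta(A)=g(A')+g(A'')-g(A)$. If $A=\{i\}$, then $S_{1_A}(\Phi)=F(i)$ by (2), and we let $\Delta(A)=F(i)^\alpha-g(A)$. For every $l_0\le J$,
$$\|F\|_\alpha^\alpha=\sum_{A\text{ of level }l_0}g(A)+\sum_{l=l_0}^J\ \sum_{A\text{ of level }l}\Delta(A). \tag{7}$$

Fix a small constant $\eta$, and let $l_0$ be the least $l\ge0$ with $\theta_l^{\bar\alpha}\le\eta\epsilon^2$. Then $2^{l_0}\le C\kappa_\alpha$. If $l_0>J$, we store all $N$ coordinates.

Otherwise, compute the first sum in (7) exactly. Estimate the sum at level $l=l_0+k$ without bias from
$$n_k=\lceil2^{l_0-k(\bar\alpha-1)/2}\rceil$$
independent uniformly chosen blocks. The weights used do not depend on the estimate from Step 1. Given the permutation, the variance at this level is at most $(2^l/n_k)\sum_A\Delta(A)^2$. By Lemma 3, its expectation is at most
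$$C\,2^{k+k(\bar\alpha-1)/2}\cdot\eta\epsilon^22^{-k\bar\alpha}=C\eta\epsilon^2\,2^{-k(\bar\alpha-1)/2}.$$
The total mean square error is thus at most $C\eta\epsilon^2$, and Chebyshev's inequality applies for small $\eta$. The number of counters is at most $2^{l_0}+3\sum_kn_k=O(2^{l_0}+J)=O(\kappa_\alpha)$. □

**Proof of Theorem 2.** Let $U=\bigvee_{A\subset[N]}1_A$. Its value is the constant signal $1$, and $S_w(U)=\|w^+\|_1$, where $w^+$ is the positive part of $w$. For $a\in\{2,4,8,\ldots\}$, put
$$V_a=\{i:\ a\,w_j(i)>\|w_j^+\|_1\text{ for some }j\le K\}.$$
For given $i$ and $j$, the sum of $1/a$ over the $a$ that satisfy this inequality is at most $2w_j^+(i)/\|w_j^+\|_1$. (There are no such $a$ if $w_j^+=0$.) Hence
$$\sum_a\frac{\mathbb E|V_a|}{a}\le2K. \tag{8}$$

The sketch of $U\vee\bigvee_{i\in X}ae_i$ depends on $X$ only through $X\cap V_a$. Its value satisfies $\|F\|_\alpha^\alpha=N+(a^\alpha-1)|X|$.

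Suppose that $a^\alpha\le\epsilon^2N$. Let $X$ contain each index independently, with probability either $p=a^{-\alpha}$ or $p(1+C_1\epsilon)$. We choose the constant $C_1$ large and then $\epsilon_0$ small. The two means of $\|F\|_\alpha^\alpha$ are at most $3N$ and differ by at least $(1-2^{-\alpha})C_1\epsilon N$. The standard deviations are at most $2\epsilon N$.

By Chebyshev's inequality, an $\epsilon$-accurate estimator therefore distinguishes the two cases with advantage at least $0.3$. The divergence between the two laws of $(w_1,\ldots,w_K,X\cap V_a)$ is at most $C\epsilon^2p\,\mathbb E|V_a|$. Pinsker's inequality gives $\mathbb E|V_a|\ge c\epsilon^{-2}a^\alpha$, and (8) yields
$$K\ge c\,\epsilon^{-2}\sum_{a:\ a^\alpha\le\epsilon^2N}a^{\alpha-1}.$$
Since $\epsilon^2N\ge N^{1/3}\ge1/\epsilon_0$, this is the claim for $\alpha\le2$.

For $\alpha>2$, let $x$ be uniform and $T=N^{1/\alpha}$. Let $a$ be a power of two in $[C_2\epsilon T,2C_2\epsilon T]$, noting that $\epsilon T\ge1$. For large $C_2$, the norms of $U+Te_x$ and $(U\vee ae_x)+Te_x$ differ by a factor greater than $1+\epsilon$. Their sketches coincide unless $x\in V_a$. Hence $\mathbb E|V_a|\ge N/3$, and (8) gives $K\ge N/(6a)$. □

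### Proofs for Sections 4 and 5

**Proof of Proposition 1.**

*Step 1: parameters.* Put
$$m_k=\exp\{6\cdot1.1^k\},\qquad c_k=3^k,\qquad p_k=s\,m_k^6/N.$$
Let $D$ be the least integer with $\lceil m_1\rceil\cdots\lceil m_D\rceil\ge H$. Set $M_k=\lceil m_k\rceil$ for $1\le k<D$. Write $h_k=M_1\cdots M_k$, with $h_0=1$, and set $M_D=\lceil H/h_{D-1}\rceil$.

Then $M_k\le2m_k$ and $H\le h_D\le2H$. For $k<D$, summing a geometric series gives $h_k\ge e^{-66}m_k^{11}$. Taking $k=D-1$ shows that $1.1^{D-1}\le1+\ln H$, so
$$D=O(\ln\ln H),\qquad c_D\le3(1+\ln H)^{12}.$$
For large $H_0$, we therefore have $h_k>c_k$ for $1\le k\le D$. The assumption $sH\le e^{-67}N$ gives
$$p_k\,h_D/h_k\le m_k^{-5}\qquad(0\le k<D). \tag{9}$$
In particular, $p_k\le1$.

*Step 2: backgrounds.* The background of level $0$ is empty and has envelope $0$. A random background of level $k+1$ is a list
$$\beta=(A_u,\beta_u)_{u\le M_{k+1}}$$
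with all entries independent. Each $\beta_u$ is a random background of level $k$. Each set $A_u\subset[N]$ contains every index independently with probability $p_k$. The envelope of $\beta$ is the signal
$$b_\beta=\sum_u\big(c_k1_{A_u}+b_{\beta_u}\big).$$

At level $D$, we have $b_\beta(i)=\sum_{k<D}c_kX_k$, where $X_k$ is binomial with parameters $h_D/h_k$ and $p_k$. By (5), (9) and Minkowski's inequality,
$$\big(\mathbb E\,b_\beta(i)^\alpha\big)^{1/\alpha}\le C\sum_{k\ge0}3^km_k^{-5/\alpha}<\infty. \tag{10}$$

*Step 3: patterns.* A pattern describes how one coordinate is inserted into an expression. We define finite sets $\mathcal P_k$ of patterns, each with a height $v$.

The set $\mathcal P_0$ has one element, $*$, of height $1$. Given $\mathcal P_k$, adjoin a symbol $0$ of height $0$. Consider tuples $\mathbf P=(P_1,\ldots,P_{M_{k+1}})$ with entries in $\mathcal P_k\cup\{0\}$, and put $v(\mathbf P)=\sum_uv(P_u)$. Call $\mathbf P$ *light* if $v(\mathbf P)\le c_{k+1}$, and *heavy* otherwise. The set $\mathcal P_{k+1}$ consists of the heavy tuples and a new symbol $*$ of height $c_{k+1}$.

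The *full* pattern is defined by $\mathbf 1_0=*$ and $\mathbf 1_{k+1}=(\mathbf 1_k,\ldots,\mathbf 1_k)$. It has height $h_k$, and so belongs to $\mathcal P_k$.

Let $L_k$ be the number of light tuples of level $k$, and put $Q_k=L_k(100Dh_D)^2$.

*Step 4: expressions.* For $y\in[N]$, $P\in\mathcal P_k$ and a background $\beta$ of level $k$, we define a random expression $G_k(y,P;\beta)$. Start with $G_0(y,*)=e_y$. Level $k+1$ is built in three stages, with fresh randomness in every subexpression.

- **Phase.** Let $P\in\mathcal P_k\cup\{0\}$ and $A\subset[N]$, and let $\beta'$ have level $k$. Choose a uniformly random subset $I$ of $A\setminus\{y\}$. Put $W(y,P;A,\beta')=X_1\vee\cdots\vee X_N$, where $X_i=G_k(i,*;\beta')$ for $i\in I$, and $X_y=G_k(y,P;\beta')$ if $P\ne0$. Every other $X_i$ is the zero leaf.

- **Block.** For a tuple $\mathbf P$ and $\beta=(A_u,\beta_u)_u$, put $\Sigma(y,\mathbf P;\beta)=\sum_uW(y,P_u;A_u,\beta_u)$.

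- **Maximum of guesses.** Let $G_{k+1}(y,*;\beta)$ be the maximum of $Q_{k+1}$ blocks $\Sigma(y,\mathbf P^{(q)};\beta)$, where the $\mathbf P^{(q)}$ are independent uniform light tuples. All these blocks use the same $\beta$. For heavy $\mathbf P$, obtain $G_{k+1}(y,\mathbf P;\beta)$ by replacing the block in a uniformly random position with $\Sigma(y,\mathbf P;\beta)$.

By induction, the value of $G_k(y,P;\beta)$ is at most $b_\beta+v(P)e_y$. Indeed, a phase is at most $b_{\beta'}+c_k1_A+v(P)e_y$. These bounds add in a block, and light tuples have height at most $c_{k+1}$. Also, the value of $G_k(y,\mathbf 1_k;\beta)$ at $y$ is at least $h_k$.

Take a random background $\beta$ of level $D$ and an independent uniform $x$. Set
$$b=b_\beta,\qquad \Phi^0=G_D(x,*;\beta),\qquad \Phi^1=G_D(x,\mathbf 1_D;\beta).$$
Part (b) follows, and (10) gives (a).

For (d), note that $b\le h_D\sum_{k<D}c_k/h_k=O(H)$ and that there are $O(D)$ alternations. A light tuple is determined by the positions of its stars in a tree with at most $(D+1)h_D$ nodes, and it has at most $c_D$ stars. Thus
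$$L_k\le((D+1)h_D+1)^{c_D}.$$
Level $k$ multiplies the number of leaves by at most $NM_kQ_k$. Since $H\le N$, part (d) follows.

*Step 5: good coordinates.* Fix a summary and its seed $\omega$. For a phase built from level $k$, let $\gamma_k(y;A,\beta')$ be the total variation distance between the laws of the states of $W(y,*;A,\beta')$ and $W(y,0;A,\beta')$.

Lemma 4, applied with $\xi_i=1\{X_i\text{ is present}\}$ for $i\in A$, gives
$$\sum_{y\in A}\gamma_k(y;A,\beta')^2\le2s.$$
The quantity $\gamma_k(y;A,\beta')$ depends on $A$ only through $A\setminus\{y\}$. Averaging over $(A,\beta')$ as in Step 2 therefore gives
$$p_k\sum_{y\in[N]}\mathbb E\gamma_k(y;A,\beta')^2\le2s.$$
Call $y$ *good* if
$$\mathbb E\gamma_k(y;A,\beta')\le\frac1{m_km_{k+1}}\qquad\text{for all }k<D. \tag{11}$$
Since $(m_km_{k+1})^2=m_k^{4.2}$, the fraction of coordinates that are not good is at most $2\sum_km_k^{-1.8}<0.001$.

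*Step 6: a decomposition of the state.* Fix a good $x$. Let $\mu_P^\beta$ be the law of the state of $G_k(x,P;\beta)$. Define $\eta_0=0$ and
$$\eta_{k+1}=M_{k+1}\eta_k+\sqrt{L_{k+1}/Q_{k+1}}.$$
The choice of $Q_k$ gives $\eta_k\le0.01$ for all $k\le D$.

We claim that for every $k\le D$ and every background $\beta$ of level $k$ there are non-negative measures $\nu_P^\beta$, $P\in\mathcal P_k$, such that
$$\nu_P^\beta\le\mu_P^\beta,\qquad \sum_P\nu_P^\beta\le\mu_{\mathbf 1_k}^\beta,\qquad \sum_P|\nu_P^\beta|\ge1-\eta_k, \tag{12}$$
and, averaging over $\beta$,
$$\mathbb E\sum_{P\ne*}|\nu_P^\beta|\;m_k^{v(P)/c_k}\le\frac1{m_{k+1}}. \tag{13}$$
Thus $\nu_P^\beta$ is a part of the law under the full pattern that the pattern $P$ could also have produced.

For $k=0$, take $\nu_*=\mu_*$. Assume the claim at level $k$, and follow the three stages of Step 4.

**Phase.** Fix $(A,\beta')$ and omit it from the notation. Let $\lambda_P$ be the law of the state of $W(x,P;A,\beta')$. For $P\ne0$ we have $\lambda_P=\mathcal K\mu_P$. Here the Markov kernel $\mathcal K$ generates the other $X_i$ and performs the merges, and it does not depend on $P$. Define
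$$\tau_0=(\mathcal K\nu_*)\wedge\lambda_0,\qquad \tau_*=\mathcal K\nu_*-\tau_0,\qquad \tau_P=\mathcal K\nu_P\quad(P\ne0,*).$$
Then $\tau_P\le\lambda_P$ for every $P$, and $\sum_P\tau_P\le\lambda_{\mathbf 1_k}$. The total mass is at least $1-\eta_k$. Moreover,
$$|\tau_*|\le|(\lambda_*-\lambda_0)_+|=\gamma_k(x;A,\beta').$$
By (11), (13) and $|\tau_0|\le1$,
$$\mathbb E\sum_{P\in\mathcal P_k\cup\{0\}}|\tau_P|\;m_k^{v(P)/c_k}\le1+\frac2{m_{k+1}}. \tag{14}$$

**Block.** Given $\beta$, the states of the phases are independent. Let $\tau^{(u)}_P$ denote the measures just constructed for $(A_u,\beta_u)$. Let $\tau_{\mathbf P}$ be the image of $\bigotimes_u\tau^{(u)}_{P_u}$ under the merges for $+$, and let $\pi_{\mathbf P}$ be the law of the state of $\Sigma(x,\mathbf P;\beta)$. Then
$$\tau_{\mathbf P}\le\pi_{\mathbf P},\qquad \sum_{\mathbf P}\tau_{\mathbf P}\le\pi_{\mathbf 1_{k+1}},\qquad \sum_{\mathbf P}|\tau_{\mathbf P}|\ge1-M_{k+1}\eta_k.$$
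The pairs $(A_u,\beta_u)$ are independent and identically distributed. Hence (14) gives
$$\mathbb E\sum_{\mathbf P}|\tau_{\mathbf P}|\;m_k^{v(\mathbf P)/c_k}\le\Big(1+\frac2{m_{k+1}}\Big)^{M_{k+1}}\le e^4. \tag{15}$$

**Maximum of guesses.** Let $\pi$ be the average of $\pi_{\mathbf P}$ over the light tuples. Let $\mathcal K'$ be the kernel that places a given state in a uniform position among $Q_{k+1}-1$ independent states of law $\pi$, and merges them all by $\vee$. At level $k+1$ we have $\mu_*=\mathcal K'\pi$, and $\mu_{\mathbf P}=\mathcal K'\pi_{\mathbf P}$ for heavy $\mathbf P$. Put
$$\tau=\sum_{\mathbf P\text{ light}}\tau_{\mathbf P},\qquad \nu_*=(\mathcal K'\tau)\wedge\mu_*,\qquad \nu_{\mathbf P}=\mathcal K'\tau_{\mathbf P}\quad(\mathbf P\text{ heavy}).$$
Since $\tau\le L_{k+1}\pi$, Lemma 5 gives $|\nu_*|\ge|\tau|-\sqrt{L_{k+1}/Q_{k+1}}$. This proves (12) at level $k+1$.

A heavy tuple has $v=v(\mathbf P)>3c_k$. Therefore
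$$m_{k+1}^{v/c_{k+1}}=m_k^{1.1v/(3c_k)}\le m_k^{-1.9}\,m_k^{v/c_k}.$$
By (15), the left side of (13) at level $k+1$ is at most $e^4m_k^{-1.9}$. Since $m_k\ge e^6$, this is at most $m_k^{-1.21}=1/m_{k+2}$. The claim is proved.

*Step 7: conclusion.* At level $D$, both $\mu_*^\beta$ and $\mu_{\mathbf 1_D}^\beta$ dominate $\nu_*^\beta$. So, for good $x$,
$$\mathbb E\,d_{TV}(\mu_*^\beta,\mu_{\mathbf 1_D}^\beta)\le\eta_D+\mathbb E\sum_{P\ne*}|\nu_P^\beta|\le0.01+e^{-6}.$$
Add $0.001$ for the coordinates that are not good, and average over $\omega$. This gives (c). □

**Proof of Theorem 3.** Put
$$T=\lceil(100C_\alpha N)^{1/\alpha}\rceil,\qquad H=\max\{H_1,\lceil2^{\alpha+3}\epsilon T\rceil\},$$
where $H_1\ge H_0$ is a large integer constant. If $sH>e^{-67}N$, the theorem holds. Assume otherwise, and apply Proposition 1.

By (a), with probability at least $0.98$ we have $\|b\|_\alpha\le T$ and $b(x)\le(100C_\alpha)^{1/\alpha}$. Since $T\ge H^{1/\alpha}$ and $H_1$ is large, on this event
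$$b(x)+3(1+\ln H)^{12}\le m:=\min\{H/2,T\}. \tag{16}$$

Consider $\Psi^j=(\Phi^j\vee b)+Te_x$ for $j=0,1$. By (b), both values equal $b$ away from $x$. Let $r=\sum_{i\ne x}b(i)^\alpha$. On the event above, $r\le T^\alpha$, the norm of $\Psi^0$ is at most $\ell_0$, and the norm of $\Psi^1$ is at least $\ell_1$, where
$$\ell_0^\alpha=r+(T+m)^\alpha,\qquad \ell_1^\alpha=r+(T+H)^\alpha.$$
Put $t=H/(2T)$, so that $t>(2^\alpha+1)\epsilon$. By convexity,
$$\Big(\frac{\ell_1}{\ell_0}\Big)^\alpha\ge1+\frac{(1+2t)^\alpha-(1+t)^\alpha}{2^\alpha+1}\ge1+\frac{(1+t)^\alpha-1}{2^\alpha+1}>(1+\epsilon)^\alpha.$$

The event $\{\widehat L\ge\ell_1\}$ thus has probability at least $2/3-0.02$ for $\Psi^1$, and at most $1/3+0.02$ for $\Psi^0$. But it is determined by $(\omega,x,b,\sigma^j)$ and fresh coins. This contradicts (c). The restriction on the expressions follows from (d). □

**Proof of Theorem 4.** (i) The $N$ weights $e_i$ recover $F$ exactly. Alternatively, hash $[N]$ into $B=\lceil3N^{1-1/\alpha}/\epsilon\rceil$ buckets and return the counter of the bucket containing $i_0$. By (2), the error is non-negative and has mean at most $\|F\|_1/B\le\epsilon\|F\|_\alpha/3$. Markov's inequality gives (4).

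(ii) Use $T$ and $H$ from the previous proof, and query $x$. Assume again that $sH\le e^{-67}N$, and work on the event of probability $0.98$ that gave (16). Note that $\epsilon T\le H/16$. A correct answer for $\Phi^0$ is at most $H/2+2\epsilon T<0.7H$. A correct answer for $\Phi^1$ is at least $H-\epsilon(2H+T)>0.7H$. This again contradicts (c). □

### Auxiliary lemmas

**Lemma 2.** *If $F\ne0$, the estimator (3) satisfies $\widehat E_B\ge E(F)$ and*
$$\mathbb E\big(\widehat E_B/E(F)-1\big)^2\le C(\Lambda/B)^2.$$

*Proof.* The first claim follows from (2). Normalize $\|F\|_\alpha=1$. Let $1=y_1\ge y_2\ge\cdots$ be the sorted values $F(i)Z(i)/E(F)$, and put $R=\max_jjy_j^\alpha$.

Take a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$, and label each point $i$ with probability $F(i)^\alpha$, independently. The first points carrying the various labels have the joint law of the variables $(F(i)Z(i))^{-\alpha}$. We may therefore assume $y_j^\alpha\le\Gamma_1/\Gamma_j$. If $R>r$, then either $\Gamma_1>r/2$, or $\Gamma_j<j/2$ for some $j>r$. So $R$ has an exponential tail, uniformly in $F$ and $N$.

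Condition on $Z$ and put $\mu=\sum_jy_j/B\le R^{1/\alpha}\Lambda/B$. For one hash map, let $r_j$ be the sum of the $y_i$ with $i>j$ in the bucket of $j$. Its terms are independent and at most $y_j$, and its mean is at most $\mu$. The largest bucket sum is $\max_j(y_j+r_j)$.

Let $z\ge e^2\mu$. At most $2^\alpha R$ indices have $y_j>1/2$. For each of them, Markov's inequality gives $\mathbb P\{y_j+r_j>1+z\}\le\mu/z$. For $0<y_j\le1/2$, apply (6) with $v=z+1/2$ to get
$$\mathbb P\{y_j+r_j>1+z\}\le(e^2\mu/z)\,e^{-1/(2y_j)}.$$
Also, $\sum_je^{-1/(2y_j)}\le\sum_j\exp\{-(j/R)^{1/\alpha}/2\}\le CR$. So the largest bucket sum exceeds $1+z$ with probability at most $CR\mu/z$. This bound is trivial for $z<e^2\mu$.

With three independent maps, (2) gives
$$\mathbb P\{\widehat E_B/E(F)-1>z\mid Z\}\le\min\{1,(CR\mu/z)^3\}.$$
Integrate against $2z\,dz$, and then average over $Z$. □

**Lemma 3.** *In Step 2 of the proof of Theorem 1, if $\theta_l\le1$, then*
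$$\mathbb E\sum_{A\text{ of level }l}\Delta(A)^2\le C\theta_l^{\bar\alpha}.$$

*Proof.* Write $\theta=\theta_l$ and $q=2^{-l}$. For $l=J$, the sum is $\sum_iF(i)^{2\alpha}1\{F(i)\le\theta\}\le\theta^\alpha$.

Let $l<J$. Relabel the entries so that $F_1\ge F_2\ge\cdots$, and let $r_j$ be the sum of the $F_i$ with $i>j$ in the block of $j$. Suppose that $j$ is the smallest index in $A$. By (2), both $g(A)$ and $g(A')+g(A'')$ lie in $[(F_j-\theta)_+^\alpha,(F_j+r_j)^\alpha]$. Both vanish if $F_j+r_j\le\theta/2$. The mean value theorem gives
$$\sum_A\Delta(A)^2\le C\sum_j\Big[F_j^{2\alpha-2}(r_j+\theta)^2+(r_j+\theta)^{2\alpha}\Big]1\{F_j+r_j>\theta/2\}. \tag{17}$$

Each $r_j$ is a sample sum without replacement, with mean at most $q\|F\|_1\le\theta/16$. Hoeffding's comparison, with (5) and (6), gives for $p\ge1$ and $F_j>0$
$$\mathbb Er_j^p\le C_p\Big(\theta^p+q\sum_{i>j}F_i^p\Big),\qquad \mathbb Ee^{r_j/F_j}\le e^{\theta/(8F_j)}.$$
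Since $qN\ge1$, we have $q\le\theta^\alpha$. For $\alpha\ge2$, we also have $q\|F\|_2^2\le qN^{1-2/\alpha}\le\theta^2$.

*Indices with $F_j>\theta/4$.* There are at most $(4/\theta)^\alpha$ of these, and $\sum_{i>j}F_i^{2\alpha}\le F_j^\alpha$. So the second term in (17) contributes at most $C(\theta^\alpha+q)\le C\theta^\alpha$ in expectation.

For $\alpha\ge2$, the first term contributes at most $C\theta^2\sum_jF_j^{2\alpha-2}\le C\theta^2$. For $\alpha<2$, use $\sum_{i>j}F_i^2\le F_j^{2-\alpha}$ and $F_j^{\alpha-2}\le C\theta^{\alpha-2}$. These bound its contribution by $C\sum_jF_j^\alpha(\theta^\alpha+q)\le C\theta^\alpha$.

*Indices with $0<F_j\le\theta/4$.* The indicator forces $r_j>\theta/4$. The summand is then at most
$$Cr_j^{2\alpha}\le CF_j^{2\alpha}e^{r_j/(2F_j)}\le CF_j^{2\alpha}e^{r_j/F_j-\theta/(8F_j)}.$$
Its expectation is at most $CF_j^{2\alpha}\le C\theta^\alpha F_j^\alpha$, and these sum to at most $C\theta^\alpha$. Indices with $F_j=0$ contribute nothing. □

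The last two lemmas are standard. The first is the usual information bound for the index problem, and the second is a second-moment computation.

**Lemma 4.** *Let $\xi_i$, $i\in A$, be independent fair bits, and let $\sigma$ be a random variable with at most $2^s$ values. Let $\gamma_i$ be the total variation distance between the laws of $\sigma$ given $\xi_i=1$ and given $\xi_i=0$. Then $\sum_i\gamma_i^2\le2s$.*

*Proof.* Each conditional law is at distance $\gamma_i/2$ from the law of $\sigma$. Pinsker's inequality gives $I(\xi_i;\sigma)\ge\gamma_i^2/2$. By independence, $\sum_iI(\xi_i;\sigma)\le I(\xi;\sigma)\le s\ln2$. □

**Lemma 5.** *Let $\pi$ be a probability measure on a finite set, and let $0\le\tau\le L\pi$ with $|\tau|\le1$. Put*
$$\rho=\frac1Q\sum_{q=1}^Q\pi^{\otimes(q-1)}\otimes\tau\otimes\pi^{\otimes(Q-q)}.$$
*Then $|(\mathcal M\rho)\wedge(\mathcal M\pi^{\otimes Q})|\ge|\tau|-\sqrt{L/Q}$ for every Markov kernel $\mathcal M$.*

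*Proof.* The density of $\rho$ with respect to $\pi^{\otimes Q}$ is an average of $Q$ independent variables with values in $[0,L]$ and mean $|\tau|\le1$. Its variance is at most $L/Q$. Hence $|(\rho-\pi^{\otimes Q})_+|\le\sqrt{L/Q}$. Both $\mathcal M\rho$ and $\mathcal M\pi^{\otimes Q}$ dominate $\mathcal M(\rho\wedge\pi^{\otimes Q})$, which has mass at least $|\tau|-\sqrt{L/Q}$. □
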